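\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}^2}
\newcommand{\eps}{\varepsilon}
\newcommand{\Miss}{\mathrm{Miss}}
\newcommand{\False}{\mathrm{False}}

\title{Particle detection, thresholding and elementary percolation theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Langovoy, Habeck and Sch\"olkopf on the detection of multiple particles in a noisy image. The difficulty of that theorem is the exponential decay of cluster sizes on the triangular lattice at every density below $1/2$. We prove this decay by one counting argument and one induction, using Harris's inequality and the Hex lemma. The resulting error bounds do not depend on the number of particles. The original proof treats the threshold as non-random. We cover both that case and the estimated threshold. For the estimated threshold, two of the printed bounds are false as stated. We give counterexamples and prove corrected bounds.
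\end{abstract}

\section{Statistical model}\label{S1}

Consider a screen of $N\times N$ pixels, in the setting of \citet{LHS}. The screen contains $\pi(N)\ge 0$ disjoint sets of pixels, called \emph{particles}, and the remaining pixels form the \emph{background}. At a pixel $v$ we observe
\[
Y_v=\begin{cases} b+\eps_v, & v \text{ in a particle},\\ a+\eps_v, & v \text{ in the background}.\end{cases}
\]
The intensities $a<b$ are unknown. The $\eps_v$ are independent copies of a symmetric random variable $\eps$ with unknown law $F$ and variance $\sigma^2$.

A \emph{$k$-window} is a $k\times k$ square of pixels. Every particle is assumed to contain a $\varphi_1$-window, and the background a $\varphi_0$-window, where the integers $\varphi_i=\varphi_i(N)\le N$ satisfy
\begin{equation}\label{growth}
\varphi_0/\sqrt{\log N}\to\infty,\qquad \varphi_1/\log N\to\infty .
\end{equation}
We write $m\ge1$ for the largest number of disjoint $\varphi_0$-windows in the background. The further condition $\pi(N)=o(\log N)$ of \citet{LHS} will not be needed.

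\section{Spatial scan estimators}\label{S2}

\begin{definition}[\citealp{LHS}]
The estimator $\widehat a$ is the smallest average of $Y$ over a $\varphi_0$-window. The estimator $\widehat b$ is the largest average of $Y$ over a $\varphi_1$-window.
\end{definition}

\begin{proposition}\label{cost}
Both estimators are computable in $O(N^2)$ operations.
\end{proposition}

\begin{proof}
Use the summed-area table of \citet{Crow}. The sums $T_{i,j}=\sum_{i'\le i,\,j'\le j}Y_{(i',j')}$ obey $T_{i,j}=Y_{(i,j)}+T_{i-1,j}+T_{i,j-1}-T_{i-1,j-1}$, and the sum over any window is a signed sum of four of them.
\end{proof}

\section{Deviation bounds for bounded noise}\label{S3}

As in \citet{LHS}, we assume that $|\eps|\le M$. This is used only to control the scan estimators. By the inequality of \citet{Hoeffding}, an average of $k$ noise values is at least $\eta>0$ with probability at most $\exp(-k\eta^2/(2M^2))$, and the same bound holds for the lower tail.

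\begin{proposition}\label{scan}
Let $\eta>0$ and $\gamma=\eta^2/(2M^2)$. If there is at least one particle, then
\begin{align}
P(\widehat a>a+\eta)&\le e^{-\gamma m\varphi_0^2}, & P(\widehat b>b+\eta)&\le N^2e^{-\gamma\varphi_1^2},\label{up}\\
P(\widehat a<a-\eta)&\le N^2e^{-\gamma\varphi_0^2}, & P(\widehat b<b-\eta)&\le e^{-\gamma\varphi_1^2}.\label{down}
\end{align}
\end{proposition}

\begin{proof}
Every window average has expectation in $[a,b]$, so a union bound gives the two estimates with the factor $N^2$. For the other two, $\widehat a$ is at most the average over $m$ disjoint background windows, and $\widehat b$ is at least the average over one window inside a particle.
\end{proof}

\section{Detection of multiple particles}\label{S4}

Regard the pixels as sites of the triangular lattice $\TT$, that is, of $\mathbb Z^2$ with steps $\pm(1,0)$, $\pm(0,1)$, $\pm(1,1)$. Thresholding at level $\theta$ colours $v$ black if $Y_v\ge\theta$ and white otherwise. A black \emph{cluster} is a connected component of the black sites. The method requires a level at which each pixel receives the wrong colour with probability less than one half:
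\begin{equation}\label{sep}
q_0(\theta):=P(a+\eps\ge\theta)<\tfrac12,\qquad q_1(\theta):=P(b+\eps<\theta)<\tfrac12 .
\end{equation}
These are the two inequalities displayed before Algorithm~3 of \citet{LHS}. We call such a level \emph{separating}, and we assume that one exists. Section~\ref{S5} shows that this assumption cannot be dropped.

The original proof of the detection theorem quotes its percolation estimates from work of Davies, Langovoy and Wittich; see Theorems~1 and~5 in \citet{LWD}. Those in turn quote from \citet{Kesten} the value $p_c=1/2$ and the exponential decay of subcritical cluster sizes. Simpler approaches to Kesten's results, based on Russo--Seymour--Welsh (RSW) estimates, are due to \citet{BR} and \citet{Zhang}. The shortest earlier route that we know has two stages. One first excludes infinite clusters, either by RSW estimates or by Zhang's argument \citep[p.~289]{Grimmett} together with the uniqueness theorem \citep{AKN,BK}. One then applies the stochastic comparison theorem of \citet{Van}.

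We prove both stages directly, in Lemmas~\ref{finite} and~\ref{tail}. The first needs neither RSW estimates nor uniqueness. The second needs no ghost field, coupling, differential inequality or renormalization. Besides Kolmogorov's zero--one law, we use only the following two facts.

\begin{itemize}
\item \emph{Harris's inequality} (\citealp{Harris}; \citealp[Section~2.2]{Grimmett}). If $f$ and $g$ are bounded decreasing functions of independent Bernoulli variables, then $\EE fg\ge\EE f\,\EE g$.
\item \emph{The Hex lemma} (\citealp{Gale}; \citealp[Proposition~2.2]{Kesten}). A coloured square of $\TT$ contains either a black path joining its left and right sides, or a path of non-black sites joining its top and bottom sides, but not both.
\end{itemize}

The following procedure is Algorithm~3 of \citet{LHS}.

\medskip
\noindent\textbf{Algorithm 1 (Particle detection).}
\begin{itemize}
\item Step 0. Compute $\widehat\theta=(\widehat a+\widehat b)/2$.
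\item Step 1. Threshold the picture at this level.
\item Step 2. Find the black clusters by depth-first search.
\item Step 3. Report each cluster of at least $\varphi_1$ pixels as a particle. If there is none, report an empty picture.
\end{itemize}

For the picture thresholded at level $\theta$, let $\Miss(\theta)$ be the event that some particle is not detected, meaning that it contains no connected black set of $\varphi_1$ pixels. Let $\False(\theta)$ be the event that the background contains such a set. On an empty picture, this is exactly the event that a particle is reported.

\begin{theorem}\label{main}
Under the assumptions above, let $\theta$ be any fixed separating level. There are $C>0$ and $N_0$ such that the following hold for $N\ge N_0$.

\medskip
\noindent 1. Algorithm 1 takes $O(N^2)$ operations.

\medskip
\noindent 2. If there are particles, Algorithm 1 detects all of them with probability tending to one. More precisely,
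\[
P(\Miss(\theta))\le e^{-C\varphi_1},\qquad
P(\Miss(\widehat\theta))\le e^{-C\varphi_1}+e^{-Cm\varphi_0^2}.
\]

\noindent 3. For every picture, and in particular for the empty one,
\[
P(\False(\theta))\le e^{-C\varphi_1}.
\]
If there is at least one particle, then also $P(\False(\widehat\theta))\le e^{-C\varphi_1}+e^{-C\varphi_0^2}$.

\medskip
\noindent The constant $C$ depends only on $F$, $b-a$ and, in the bounds for a fixed level, $\theta-a$. The number $N_0$ depends in addition on the sequences $\varphi_0,\varphi_1$. Neither depends on the number, shapes or sizes of the particles.
\end{theorem}

\begin{remark}
Theorem~3 of \citet{LHS} asserts Part~1, the bound $r(N)=2^{\pi(N)}e^{-C_1\varphi_1}$ for missing a particle, and the bound $e^{-C_2\varphi_1}$ for a false detection on an empty picture. Its proof treats the thresholded pixels as independent, and so concerns a fixed separating level. For such a level, Theorem~\ref{main} gives all three assertions and removes the factor $2^{\pi(N)}$.

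For the estimated level, Part~2 gives the rate $r(N)$ whenever $m\varphi_0^2\ge\varphi_1$. Without a condition of this kind that rate can fail, and the bound for an empty picture is false for $\widehat\theta$. Section~\ref{S5} proves both facts and gives a repair of the algorithm.

The original constants are said to depend only on $\sigma$. This follows the convention of \citet{LWD}, where $a$, $b$, $\theta$, the window sizes and the law of $\eps/\sigma$ are held fixed. Under that convention the same is true of ours.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{Part I.} Step~0 is covered by Proposition~\ref{cost}. The other steps take time linear in the size of a graph with $N^2$ vertices and at most $3N^2$ edges.

\medskip
\emph{Part II.} Under $\PP_p$, let the sites of $\TT$ be black independently with probability $p$.

\begin{lemma}\label{finite}
If $p<1/2$, then $\PP_p$-almost surely all black clusters are finite.
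\end{lemma}

\begin{proof}[Proof of Lemma~\ref{finite}]
Colour the sites independently black, white or grey, with probabilities $p$, $p$ and $1-2p$. Suppose that the lemma fails. By the zero--one law, an infinite black cluster then exists almost surely. Write $\Lambda_k=\{-k,\dots,k\}^2$, and fix a box $B=\Lambda_k$ that meets such a cluster with probability at least $1-8^{-4}$.

For $R>k$, an \emph{arm} is a path in $\Lambda_R\setminus B$ from a neighbour of $B$ to a side of $\Lambda_R$. An infinite cluster meeting $B$ contains an arm. The four events ``no black arm reaches this side'' are decreasing in the set of black sites. They have a common probability $u$, by the symmetries $(i,j)\mapsto(j,i)$ and $(i,j)\mapsto(-i,-j)$. Harris's inequality gives $u^4\le8^{-4}$, so $u\le 1/8$. The same holds for white arms.

Call $B$ a \emph{junction} if it is entirely grey, has black arms to the left and right, and has white arms to the top and bottom. Arms avoid $B$, so for every $R$ this has probability at least
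\[
\delta:=\tfrac12(1-2p)^{|B|}>0 .
\]

Let $D$ be a square made of $\ell^2$ disjoint translates $x+B$ and a surrounding frame $\partial D$ of width one. Take $R$ to be the side of $D$, so that $D$ lies in the interior of each $x+\Lambda_R$. Mark those translates that are junctions, their arms being taken in $x+\Lambda_R$. Now paint the marked boxes black, one at a time, and follow the number $X$ of black clusters within $D$ that meet $\partial D$.

Just before $x+B$ is painted, this grey box and its white arms contain a non-black crossing of $x+\Lambda_R$ from top to bottom. By the Hex lemma, no black path in $D$ joins its two black arms. These arms, stopped on first reaching $\partial D$, therefore lie in two different clusters counted by $X$. Painting $x+B$ merges the two clusters and adds no black site to $\partial D$. Hence $X$ drops by at least one.

Initially $X\le|\partial D|$, so there are at most $|\partial D|$ junctions. Taking expectations gives $\delta\ell^2\le4(2k+1)\ell+4$, which is false for large $\ell$.
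\end{proof}

\begin{lemma}\label{tail}
For every $q<1/2$ there are $c,\rho>0$ such that, for all finite $V\subset\TT$ and all $n\ge1$,
\[
\PP_q(V\text{ contains a connected black set of }n\text{ sites})\le\rho^{-1}|V|\,e^{-cn}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{tail}]
We may assume $q>0$. Fix $p\in(q,1/2)$ and put $\rho=\frac{q(1-p)}{p(1-q)}<1$. Let $W_v$ be the size of the black cluster of $v$ after $v$ is painted black. Its law does not depend on $v$, and it is $\PP_p$-almost surely finite by Lemma~\ref{finite}. So we can choose $c>0$ with
\[
\EE_p\,e^{-cW_v}\ge\rho .
\]
For $S\subset\TT$, let $Z=Z(V,S)$ be the total size of the black clusters within $V$ that meet $S$. We claim that, for all $S$,
\begin{equation}\label{key}
\EE_q\,e^{cZ}\cdot\EE_p\,e^{-cZ}\le1 .
\end{equation}

We use induction on $|V|$. If $S\cap V=\emptyset$, then $Z=0$. Otherwise pick $v\in S\cap V$. According as $v$ is white or black, $Z$ equals
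\[
Z_0=Z(V\setminus\{v\},\,S)\qquad\text{or}\qquad Z_1=1+Z\bigl(V\setminus\{v\},\,S\cup\{\text{neighbours of }v\}\bigr).
\]
Put $u_i=\EE_p\,e^{-cZ_i}$. The induction hypothesis gives $\EE_q\,e^{cZ_i}\le1/u_i$, since an additive constant cancels in \eqref{key}. A black path to $S$ either avoids $v$ or passes through it, so $Z_0\le Z_1\le Z_0+W_v$. As $Z_0$ and $W_v$ are increasing, Harris's inequality gives
\[
\rho u_0\le u_1\le u_0 .
\]
Conditioning on the colour of $v$, we bound the left side of \eqref{key} by
\[
\Bigl(\frac q{u_1}+\frac{1-q}{u_0}\Bigr)\bigl(pu_1+(1-p)u_0\bigr)
=1-p(1-q)\,\frac{(u_0-u_1)(u_1-\rho u_0)}{u_0u_1}\le1 .
\]
This proves \eqref{key}.

Since $Z(V,\{v\})\le W_v$, it follows that $\EE_q\,e^{cZ(V,\{v\})}\le1/\rho$. Apply Markov's inequality and sum over $v\in V$.
\end{proof}

Let $V$ be the union of the particles. At a fixed separating level $\theta$, its pixels are white independently with probability $q_1(\theta)<1/2$. A crossing of a $\varphi_1$-window has at least $\varphi_1$ pixels. A window inside a missed particle thus has no black crossing, and by the Hex lemma it has a white one. Lemma~\ref{tail}, applied to the white pixels of $V$, gives
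\[
P(\Miss(\theta))\le\rho^{-1}N^2e^{-c\varphi_1}.
\]
By \eqref{growth}, this is at most $e^{-c\varphi_1/2}$ for large $N$.

For the estimated level, put $\theta_*=(a+b)/2$ and $d=(b-a)/2$. By symmetry of the noise, \eqref{sep} says that $P(\eps\ge\theta-a)<1/2$ and $P(\eps>b-\theta)<1/2$. Either $\theta-a\le d$ or $b-\theta<d$, so $P(\eps\ge d)<1/2$. Hence $P(\eps\ge d-\eta)<1/2$ for some $\eta\in(0,d)$, and both levels $\theta_*\pm\eta$ are separating. Raising the level only removes black pixels, so
\[
\Miss(\widehat\theta)\subset\Miss(\theta_*+\eta)\cup\{\widehat a>a+\eta\}\cup\{\widehat b>b+\eta\}.
\]
The second bound of Part~2 now follows from the first, together with \eqref{up} and \eqref{growth}, after decreasing $C$.

\medskip
\emph{Part III.} Apply Lemma~\ref{tail} to the background, with $q=q_0(\theta)$, and absorb the factor $\rho^{-1}N^2$ as before. This bounds $P(\False(\theta))$. For the estimated level,
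\[
\False(\widehat\theta)\subset\False(\theta_*-\eta)\cup\{\widehat a<a-\eta\}\cup\{\widehat b<b-\eta\},
\]
and \eqref{down} and \eqref{growth} finish the proof.
\end{proof}

\begin{remark}
The statements of both lemmas are classical, and the passage from a missed particle to a white crossing is in \citet{LWD}. In Lemma~\ref{finite}, the four arms come from Zhang's argument, and the comparison of volume with boundary is the idea of \citet{BK}. The grey colour encodes the usual monotone coupling of the densities $p$ and $1-p$. Such a coupling is also combined with alternating arms by \citet{GHZ}, on general planar graphs. Here, painting grey boxes one at a time takes the place of the uniqueness theorem.

The mechanism of Lemma~\ref{tail} is due to \citet{Van}: compare two densities, and control each step of a cluster exploration by Harris's inequality. Our contribution there is the formulation \eqref{key}, which reduces the comparison to a single induction.
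\end{remark}

\section{Application to empty pictures and binary noise}\label{S5}

This section is not used in the proof of Theorem~\ref{main}. It shows why the printed statement has to be amended.

\begin{proposition}\label{counter}
1) If $\varphi_0=\varphi_1$ and there are no particles, then Algorithm~1 reports a particle with probability at least $1/2$.

\smallskip
\noindent 2) Let $\eps=\pm1$ with equal probabilities, $a=0$ and $\varphi_1=\lfloor N/2\rfloor$. Let $A$ and $A'$ be the $\varphi_1$-windows in the two upper corners of the screen. Then $P(\Miss(\widehat\theta))\ge e^{-o(\varphi_1)}$ in each of the following cases.
\begin{itemize}
\item[(i)] $b=5/2$ and $\varphi_0=\lceil\log N\rceil$. The background is one $\varphi_0$-window in a lower corner, $A$ is a particle, and the rest of the screen is a second particle.
\item[(ii)] $b=1/2$ and $\varphi_0=\varphi_1$. The particles are $A$ and $A'$.
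\end{itemize}
\end{proposition}

Thus the rate $r(N)$ fails in both cases. In case (i) all our assumptions hold, but $m\varphi_0^2=o(\varphi_1)$. In case (ii) the background is large, but no separating level exists.

\begin{proof}
1) The number $\widehat\theta-a$ is the midpoint of the smallest and largest window averages of the noise. Reversing the sign of the noise reverses the sign of this number, and so turns every white pixel black. By the Hex lemma, at least one of the two pictures has a black crossing of the screen, which has at least $N\ge\varphi_1$ pixels. The two pictures have the same law.

2) Write $n=\varphi_1$. Let $E$ be the event that $A$ contains no connected set of $n$ pixels with noise $+1$. Require also that the noise has a nonnegative sum over $A'$ and, in case (i), equals $+1$ on the whole background. These further requirements are independent of $E$ and have probability $e^{-o(n)}$. They force $\widehat b\ge b$ and $\widehat a\ge b-3/2$, so $\widehat\theta>b-1$. Every black pixel of $A$ then has noise $+1$, and on $E$ the particle $A$ is missed.

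It remains to show that $P(E)\ge e^{-o(n)}$. We quote two standard consequences of the RSW theorem; see \citet[Section~2]{BDC}. Under $\PP_{1/2}$, any $L\times L$ square $Q$ is surrounded by a white circuit inside the concentric $3L\times3L$ square $Q'$ with probability at least an absolute constant $\kappa>0$. Also, the probability $\psi(n)$ that a given site lies in a black cluster of at least $n$ sites tends to zero.

Fix $t>0$ and take $L=\lceil t\sqrt n\,\rceil$. Let $E_Q$ be the decreasing event that no black cluster of at least $n$ sites meets $Q$. If the circuit exists and $E_Q$ fails, then at least $n$ sites of $Q'$ lie in such clusters. Markov's inequality gives
\[
\PP_{1/2}(E_Q)\ge\kappa-9L^2\psi(n)/n\ge\kappa/2
\]
for large $n$. Cover $A$ by $\lceil n/L\rceil^2\le 2n/t^2$ squares $Q$. By Harris's inequality, $P(E)\ge(\kappa/2)^{2n/t^2}$ for large $n$. Since $t$ is arbitrary, the claim follows.
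\end{proof}

One extra comparison repairs the algorithm on empty pictures, and it requires no knowledge of $a$, $b$ or $F$.

\begin{corollary}
Keep the assumptions of Theorem~\ref{main}, and suppose that $\varphi_0^2/\varphi_1\to\infty$. Let Algorithm~1 stop after Step~0 and report an empty picture whenever
\[
\widehat b-\widehat a<\tau:=\sqrt{\varphi_1}\,/\min(\varphi_0,\varphi_1).
\]
The modified algorithm takes $O(N^2)$ operations. For some $C>0$ and all large $N$, it misses a particle with probability at most $e^{-C\varphi_1}$, and it reports a particle on an empty picture with probability at most $e^{-C\varphi_1}$.
\end{corollary}

\begin{proof}
On an empty picture, continuing past Step~0 requires $\widehat b\ge a+\tau/2$ or $\widehat a\le a-\tau/2$. By Hoeffding's inequality, this has probability at most $2N^2\exp(-\varphi_1/(8M^2))$.

Suppose now that there is a particle, and take $\eta=(b-a)/4$. Since $\tau\to0$, for large $N$ stopping requires $\widehat a>a+\eta$ or $\widehat b<b-\eta$. By Proposition~\ref{scan}, this has probability at most $e^{-\gamma\varphi_0^2}+e^{-\gamma\varphi_1^2}$. Combine these bounds with Theorem~\ref{main} and \eqref{growth}.
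\end{proof}

\end{document}
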